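\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\dlrom}{\ensuremath{\mathcal{DLRO}^{-\{\leq\}}}}
\newcommand{\dllog}{\ensuremath{\mathcal{DL}\mathit{+log}}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\p}[1]{\mathit{#1}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dnf}{\operatorname{dnf}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\EXP}{\textnormal{\textsc{exptime}}}
\newcommand{\NEXP}{\textnormal{\textsc{nexptime}}}

\title{Disjunctive Guarded Hybrid Knowledge Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

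\begin{document}
\maketitle

\begin{abstract}
A g-hybrid knowledge base combines an ontology with a guarded logic program whose rules also apply to unnamed individuals. For the Description Logic \dlrom{}, satisfiability is known to be 2-\EXP-complete, provided that no rule has more than one positive atom in its head. We remove this proviso and show that the problem becomes co-2-\NEXP-complete. The upper bound holds for ontologies in \dlrom{} or in the clique-guarded negation fragment, and for \emph{pairwise guarded} disjunctive programs, a class that contains both the guarded programs and the weakly safe programs of \dllog{}. For the non-disjunctive programs in this class, the problem remains 2-\EXP-complete. Every satisfiable knowledge base of this kind has a finite model, but in the disjunctive case there is no elementary bound on the least size or treewidth of a model. The decision procedure uses a structural Ramsey theorem to avoid constructing one. Finally, we show that number restrictions make the disjunctive case undecidable, already for guarded rules with two variables.
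\end{abstract}

\section{Introduction}\label{sec:intro}

Combinations of Description Logics (DLs) with nonmonotonic rules need syntactic restrictions in order to be decidable. In \dllog{} \citep{rosati}, rules may be disjunctive, but they draw conclusions only about individuals that are named by constants. In the \emph{g-hybrid knowledge bases} of \citet{ghybrid}, rules draw conclusions about every element of an open domain, but they must be guarded and may have only one positive head atom. The main theorem of the latter paper states that satisfiability checking is 2-\EXP-complete for the DL \dlrom{}.

The restriction on heads is essential to its proof. It makes the least model of a reduct definable by a fixed point formula, so that the problem reduces, via guarded open answer set programming \citep{oasp}, to guarded fixed point logic \citep{gw}. A disjunctive reduct need not have a least model.

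To see what the two restrictions exclude, consider an open-domain version of the strategic companies problem of \citet{ceg}. The ontology
\[
\p{Product}\sqsubseteq\exists[\$1]\p{madeBy}\qquad
\p{Subsidiary}\sqsubseteq\exists[\$1]\p{controlledBy}
\]
uses ternary relations to say that each product has a pair of manufacturers and each subsidiary a pair of owners, whose names we may not know. The program
\[
\begin{array}{rcl}
\p{strategic}(Y)\lor\p{strategic}(Z)&\gets&\p{madeBy}(X,Y,Z)\\
\p{strategic}(X)&\gets&\p{controlledBy}(X,Y,Z),\p{strategic}(Y),\p{strategic}(Z)
\end{array}
\]
selects a minimal set of companies that makes all products and is closed under control. It is guarded by DL atoms only, so it is not a \dllog{} program. Its first rule is not allowed in a g-hybrid knowledge base, and moving a disjunct into the body changes the meaning: if the two manufacturers of the only product control each other, both are strategic, whereas the rewritten program has no answer set.

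We define \emph{dg-hybrid knowledge bases}, which admit such programs. The ontology is a \dlrom{} knowledge base or, more generally, a theory with clique-guarded negation. The program is disjunctive and \emph{pairwise guarded}, a condition that is implied by guardedness as well as by the weak safeness of \dllog{}. Our main result (Theorem~\ref{th:main}) is that satisfiability checking is complete for the following classes.
\begin{center}
\begin{tabular}{lcc}
 & non-disjunctive & disjunctive\\ \hline
all dg-hybrid knowledge bases & 2-\EXP & co-2-\NEXP\\
\dlrom{}, bounded arity and variables per rule & \EXP & co-\NEXP
\end{tabular}
\end{center}
The upper left entry contains the theorem of \citet{ghybrid}. The lower bounds in the right column hold already for guarded programs and the empty ontology. We also prove the finite model property (Corollary~\ref{cor:main}), and show that number restrictions cannot be added (Theorem~\ref{th:number}).

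The upper bound cannot be obtained by searching for a small or tree-like model, since there are guarded disjunctive programs of size $O(k^2)$ whose models all have treewidth at least a tower of $k$ twos (Theorem~\ref{th:tower}). Instead, we eliminate local types containing a fact that cannot be derived, and reduce derivability to propositional unsatisfiability by a Ramsey theorem of \citet{hn}. This use of Ramsey theory follows the work of \citet{bpr} on query containment.

Section~\ref{sec:prel} contains the preliminaries, and Section~\ref{sec:dg} defines dg-hybrid knowledge bases. Section~\ref{sec:trans} translates them to programs without constants, for which Section~\ref{sec:plain} gives a decision procedure. The complexity results are in Section~\ref{sec:complexity}. We compare them with earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prel}

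We recall open answer sets, the two ontology languages, and two results from combinatorics.

\subsection{Open Answer Set Programming with Disjunction}

Terms are variables or constants. An \emph{atom} is an equality between terms or a \emph{regular} atom $p(\vec t\,)$, where $p$ may be nullary. A \emph{literal} has the form $A$ or $\naf A$ for an atom $A$. For a set $\alpha$ of literals, $\alpha^+$ is the set of its atoms and $\alpha^-=\{A\mid\naf A\in\alpha\}$. A \emph{rule} $\alpha\gets\beta$ consists of two finite sets of literals, read as a disjunction and a conjunction respectively, where all atoms in $\alpha^+$ are regular. A \emph{program} is a finite set of rules. It is \emph{non-disjunctive} if $|\alpha^+|\le1$ in every rule.

We call the atoms in $\beta^+\cup\alpha^-$ the \emph{premises} of the rule, and those in $\alpha^+\cup\beta^-$ its \emph{alternatives}. Thus a ground rule is violated exactly if all its premises are true and all its alternatives are false. A \emph{free rule} has the form $p(\vec X)\lor\naf p(\vec X)\gets$ with distinct variables $\vec X$; it makes $p$ a \emph{free} predicate. A program is \emph{guarded} if each of its other rules has an atom in $\beta^+$ containing all its variables. Rules with at most one variable count as guarded, since one can add $X=X$.

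A \emph{pre-interpretation} $U=(D,\sigma)$ consists of a non-empty set $D$ and a map $\sigma$, not necessarily injective, from the constants to $D$. The ground program $P_U$ arises by applying $\sigma$ and substituting elements of $D$ for variables in all possible ways. Let $M$ be a set of regular ground atoms, and read equality as identity. The \emph{reduct} $P_U^M$ contains $\alpha^+\gets\beta^+$ for each rule of $P_U$ such that, in $M$, all of $\alpha^-$ is true and all of $\beta^-$ is false. If $M$ is a subset-minimal model of $P_U^M$, then $M$ is an \emph{answer set} of $P_U$, and $(U,M)$ is an \emph{open answer set} of $P$.

\subsection{The Description Logic \dlrom{} and Guarded Negation}\label{sec:dl}

\emph{GN formulas} are given by
\[
\varphi\ ::=\ A\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\exists X\varphi\mid\gamma\land\neg\varphi .
\]
Here $A$ is an atom, and $\gamma$ is a possibly empty conjunction of atoms such that any two distinct free variables of $\varphi$ occur together in an atom of $\gamma$. A \emph{GN theory} is a finite set of GN sentences. This is the clique-guarded negation fragment of \citet{gn}, with constants and equality.

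The $n$-ary role expressions ($n\ge2$) and the concept expressions of \dlrom{} are
\[
\mathbf R::=\top_n\mid\mathbf P\mid(\$i/n:C)\mid\neg\mathbf R\mid\mathbf R\sqcap\mathbf R,\qquad
C::=\top_1\mid B\mid\{o\}\mid\neg C\mid C\sqcap C\mid\exists[\$i]\mathbf R,
\]
for relation names $\mathbf P$, concept names $B$ and constants $o$. As in \citet{ghybrid}, role nominals are treated as abbreviations. A knowledge base is a finite set of inclusions between concepts, or between roles of equal arity. We give the semantics by a translation to GN formulas. Names and the symbols $\top_n$ with $n\ge2$ are predicates, $\sqcap$ is conjunction, and for $\vec X=(X_1,\dots,X_n)$ we put
\[
\begin{array}{rcl@{\qquad}rcl}
\top_1(X)&:=&X=X & (\$i/n:C)(\vec X)&:=&\top_n(\vec X)\land C(X_i)\\
\{o\}(X)&:=&X=o & (\neg\mathbf R)(\vec X)&:=&\top_n(\vec X)\land\neg\mathbf R(\vec X)\\
(\neg C)(X)&:=&\neg C(X) & (\exists[\$i]\mathbf R)(X_i)&:=&\neg\neg\exists (X_j)_{j\ne i}\,\mathbf R(\vec X).
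\end{array}
\]
An inclusion $E\sqsubseteq F$ becomes $\neg\exists\vec X\,(E\sqcap\neg F)(\vec X)$, and each relation name contributes the sentence $\neg\exists\vec X(\mathbf P(\vec X)\land\neg\top_n(\vec X))$. We identify a \dlrom{} knowledge base with this GN theory. The theory contains no disjunction, and the double negation ensures that every block of quantifiers stands directly under a negation.

\subsection{Two Results on Finite Structures}

Structures have a finite relational signature and may be empty. Substructures are induced. A \emph{fact} is a true regular ground atom. A structure is \emph{irreducible} if any two distinct elements occur together in a fact. A \emph{homomorphism-embedding} is a homomorphism whose restriction to each irreducible substructure is an embedding. A structure is \emph{ordered} if the symbol $<$ denotes a strict linear order. A class has \emph{strong amalgamation} if any two members that induce the same structure on their common elements are substructures of a single member.

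A class $\K$ is \emph{Ramsey} if for all $\fA,\fB\in\K$ and $c\ge1$ there is $\fC\in\K$ such that, for every $c$-coloring of the copies of $\fA$ in $\fC$, all copies of $\fA$ within some copy of $\fB$ have the same color. The class of all finite ordered structures is Ramsey \citep{nr,ah}. With this as the base class, the theorem of \citet[Theorem 2.1 of the arXiv version]{hn} has the following special case.

\begin{theorem}[Hubi\v cka and Ne\v set\v ril]\label{th:hn}
Let $\K$ be a class of finite ordered structures that is closed under isomorphism and substructures and has strong amalgamation. Suppose there is $n$ such that a finite structure $\fC$ has a homomorphism-embedding into a member of $\K$ whenever
\begin{enumerate}
\item[(i)] $\fC$ has a homomorphism-embedding into a finite ordered structure, and
\item[(ii)] each substructure of $\fC$ with at most $n$ elements has one into a member of $\K$.
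\end{enumerate}
Then $\K$ is Ramsey.
\end{theorem}

The next result, from \citet{hkn}, strengthens theorems of \citet{hl} and \citet{ho}. We use it only for the finite model property.

\begin{theorem}[Hubi\v cka, Kone\v cn\'y and Ne\v set\v ril]\label{th:hkn}
Let $\mathcal F$ be a finite set of finite structures, and let $\fB$ be a finite substructure of a structure $\fM$. Suppose that no member of $\mathcal F$ has a homomorphism-embedding into $\fM$, and that every isomorphism between substructures of $\fB$ extends to an automorphism of $\fM$. Then $\fB$ is a substructure of a finite structure $\fC$ that has these two properties of $\fM$, and in which every irreducible substructure is mapped into $\fB$ by some automorphism of $\fC$.
\end{theorem}

\section{Dg-hybrid Knowledge Bases}\label{sec:dg}

Let $\Sigma$ be a GN theory and $P$ a program. The predicates of $\Sigma$ other than equality are the \emph{DL predicates}. They may occur anywhere in $P$.

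A set of argument positions of regular non-DL predicates is \emph{safe} if, in each rule $\alpha\gets\beta$ of $P$, every variable that occurs at one of these positions in $\alpha^+$ also occurs at one of them in $\beta^+$. Unions of safe sets are safe, so there is a greatest safe set, which is found in polynomial time by deleting offending positions. Its members are the \emph{safe positions}. They can only hold named individuals, and they play the role of the non-affected positions of \citet{cgk}.

\begin{definition}\label{def:dg}
The program $P$ is \emph{pairwise guarded} if for every rule, every alternative $A$ of that rule, and any two distinct variables $X,Y$ of $A$,
\begin{itemize}
\item $X$ and $Y$ occur together in a premise of the rule, or
\item $X$ or $Y$ occurs at a safe position, in a premise or in $A$.
\end{itemize}
A \emph{dg-hybrid knowledge base} is a pair $(\Sigma,P)$ of a GN theory and a pairwise guarded program.
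\end{definition}

Guarded programs are pairwise guarded. In particular, the atom of a free rule is its own premise.

\begin{example}
The ontology and program of the introduction form a dg-hybrid knowledge base. We may add
\[
\p{exposed}(X)\gets\p{supplies}(Y,X),\p{supplies}(Z,X),\p{owns}(W,Y),\p{funds}(W,Z),\naf\p{strategic}(W),
\]
which has no guard, because each of its alternatives has a single variable. If the non-DL predicate $\p{listed}$ is defined by ground facts only, we may also add
\[
\p{reaches}(W,Y)\gets\p{listed}(W),\p{reaches}(W,X),\p{supplies}(X,Y),
\]
in which $W$ occurs at a safe position.
\end{example}

The semantics is that of g-hybrid knowledge bases. Let $\mathcal I$ be a first-order interpretation of $\Sigma$ with domain $D$, and let $U=(D,\sigma)$ agree with $\mathcal I$ on shared constants. The \emph{projection} $\Pi(P_U,\mathcal I)$ results from $P_U$ by evaluating the DL literals in $\mathcal I$: rules with a true DL literal in the head or a false one in the body are dropped, and the DL literals are erased from all other rules.

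\begin{definition}
The triple $(U,\mathcal I,M)$ is a \emph{model} of $(\Sigma,P)$ if $\mathcal I\models\Sigma$ and $M$ is an answer set of $\Pi(P_U,\mathcal I)$. A predicate or concept expression is \emph{satisfiable} if its extension is non-empty in some model.
\end{definition}

Satisfiability reduces to the existence of a model. For a concept $C$, add the sentence $\exists X\,C(X)$. For a predicate $p$, add $g\gets p(\vec X)$ and $\gets\naf g$ with $g$ new. Conversely, a knowledge base has a model iff a new predicate, defined by one fact, is satisfiable. We therefore study the existence of models.

The \emph{size} of a knowledge base or program is the number of symbol occurrences, with arities counted in unary. Its \emph{width} is the least $w\ge2$ that bounds all arities and the number of variables in each rule.

\section{Translation to Plain Programs}\label{sec:trans}

We first remove the ontology, and then the constants. For instance, the first axiom of the introduction can be replaced by free rules for its predicates together with
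\[
d(X)\gets\p{madeBy}(X,Y,Z)\qquad\qquad\gets\p{Product}(X),\naf d(X).
\]
The existential quantifier has turned into the requirement that $d(x)$ be derivable. The general translation combines this idea of \citet{ghybrid} with the representation of guarded negation by non-recursive rules \citep{bco}.

Rename the bound variables of $\Sigma$ apart. To each subformula we assign a set of rule bodies:
\[
\begin{array}{l@{\qquad}l}
\dnf(A)=\{\{A\}\} & \dnf(\varphi\land\psi)=\{\delta\cup\delta'\mid\delta\in\dnf(\varphi),\ \delta'\in\dnf(\psi)\}\\
\dnf(\exists X\varphi)=\dnf(\varphi) & \dnf(\varphi\lor\psi)=\dnf(\varphi)\cup\dnf(\psi)\\
\multicolumn{2}{l}{\dnf(\gamma\land\neg\varphi)=\{\gamma\cup\{\naf d(\vec X)\}\}.}
\end{array}
\]
In the last line, $\vec X$ lists the free variables of $\varphi$, and $d$ is a new predicate for this occurrence of negation. The program $\Psi(\Sigma)$ consists of
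\begin{itemize}
\item a free rule for each DL predicate;
\item the \emph{defining rules} $d(\vec X)\gets\gamma,\delta$, for each occurrence $\gamma\land\neg\varphi$ and each $\delta\in\dnf(\varphi)$;
\item for each $\varphi\in\Sigma$, with $s_\varphi$ new, the defining rules $s_\varphi\gets\delta$ for $\delta\in\dnf(\varphi)$, and the constraint $\gets\naf s_\varphi$.
\end{itemize}

\begin{theorem}\label{th:onto}
Let $(\Sigma,P)$ be a dg-hybrid knowledge base of size $n$. The program $Q=\Psi(\Sigma)\cup P$ is pairwise guarded, and non-disjunctive if $P$ is. It has an open answer set with domain $D$ iff $(\Sigma,P)$ has a model with domain $D$. Its size is $2^{O(n)}$ and its width is $O(n)$. If $\Sigma$ is a \dlrom{} knowledge base, its size is polynomial and its width is at most that of $(\Sigma,P)$.
\end{theorem}

\begin{proof}
The safe positions of $P$ remain safe in $Q$, and each occurrence of an atom $d(\vec X)$ is accompanied by the corresponding $\gamma$ in the positive body. So $Q$ is pairwise guarded. No added rule has two positive head atoms. The general bounds hold since $|\dnf(\varphi)|\le2^{|\varphi|}$ and defining rules use only variables of $\Sigma$. For \dlrom{}, every $\dnf(\varphi)$ is a singleton, and a defining rule has at most one variable or the variables of a single role expression.

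Fix a pre-interpretation $U$. Split a set $H$ of ground atoms into its DL atoms $J$, its atoms $M$ over non-DL predicates of $P$, and its atoms $G$ over new predicates. Let $\mathcal I$ be the interpretation given by $U$ and $J$. The reduct of the free rules of $\Psi(\Sigma)$ consists of the facts $J$, so only sets $H'$ with $J\subseteq H'\subseteq H$ matter for minimality.

On these sets, $P_U^H$ is equivalent to $\Pi(P_U,\mathcal I)^M$. New predicates occur in bodies only negatively, so the reduct of the defining rules just demands that $H'$ contain the head of each instance whose body is true in $J\cup G$. The two conditions concern disjoint predicates. Hence $H$ is an answer set iff $M$ is an answer set of $\Pi(P_U,\mathcal I)$, the set $G$ consists exactly of those heads, and $G$ contains every $s_\varphi$.

By induction on the nesting of negations, exactly one $G$ meets the second condition. In it, $d(\vec x)$ holds iff $\gamma\land\varphi$ is true at $\vec x$ for some values of the other variables of $\gamma$. Moreover, each subformula is equivalent to the disjunction of its bodies, with its bound variables quantified existentially. Thus $s_\varphi\in G$ iff $\mathcal I\models\varphi$.
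\end{proof}

A program is \emph{plain} if it has no constants and, in each rule, any two distinct variables of an alternative occur together in a premise. We ground a plain program $Q$ over a set $V$, obtaining $Q_V$, and here we allow $V$ to be empty.

Let $Q$ be pairwise guarded. By adding a fact over new symbols, we may assume that it contains a constant. Up to renaming, every pre-interpretation has the form $(N\cup V,\sigma)$, where $\sigma$ maps the constants onto the set $N$ of classes of an equivalence relation, and $V$ is disjoint from $N$. We build a program $Q^\sigma$ whose variables range over $V$. For every rule of $Q$ and every partial map $\rho$ from its variables to $N$, proceed as follows.
\begin{enumerate}
\item Apply $\sigma$ and $\rho$. Add $X=X$ to the body for each remaining variable $X$.
\item Call an atom \emph{void} if it has a variable at a safe position, or equates an element of $N$ with a variable or with a different element of $N$. Call it \emph{trivial} if it is $c=c$ with $c\in N$. Drop the rule if a premise is void or an alternative is trivial. Otherwise erase all literals whose atom is void or trivial.
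\item Replace each regular atom $p(\vec t\,)$ by $p_\pi(\vec X)$, where $\pi$ records which positions hold which elements of $N$, and $\vec X$ lists the entries at the other positions.
\end{enumerate}

\begin{theorem}\label{th:const}
Let $Q$ be pairwise guarded, of size $s$ and width $w$. Then $Q^\sigma$ is plain, has size $s^{O(w)}$ and width at most $w$, and is non-disjunctive if $Q$ is. For $U=(N\cup V,\sigma)$, the program $Q_U$ has an answer set iff $Q^\sigma_V$ has one.
\end{theorem}

\begin{proof}
Consider two distinct variables of an alternative that survives step 2. Neither occurs at a safe position in that atom or in a premise. So they occur together in a premise, which survives as well. Hence $Q^\sigma$ is plain. Each rule yields at most $(s+1)^w$ rules, and no heads are enlarged.

Call a ground atom \emph{proper} if its safe positions hold elements of $N$. By safeness, if the atoms in $\beta^+$ of a ground rule are proper, so are those in $\alpha^+$. The proper atoms of a model of a reduct of $Q_U$ therefore form a model of that reduct, and so answer sets of $Q_U$ contain only proper atoms.

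Undo the renaming of step 3. Then $Q^\sigma_V$ arises from $Q_U$ by adding or evaluating equalities, dropping the rules with an improper premise, and erasing negated improper atoms from bodies. Its answer sets contain only proper atoms too, as no others occur in it. For a set $M$ of proper atoms, the reducts of the two programs with respect to $M$ have the same models among the subsets of $M$. So the programs have the same answer sets.
\end{proof}

\section{Satisfiability Checking for Plain Programs}\label{sec:plain}

Throughout this section, $Q$ is a plain program of size $s$ and width $w$, with set of predicates $\tau$. Different rules have different variables. An answer set has to satisfy all rules, and each of its facts has to be derivable. We treat these requirements in turn.

\subsection{Frames}

Gluing two models together may violate a rule whose body lies partly in each. To prevent this, we record which parts of a violation are present. Such auxiliary relations go back to \citet{css}, and appear as relations for ``pieces'' in \citet{hn}.

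For a rule $r$, let $q_r$ consist of its premises and the negations of its alternatives. Two variables of $r$ are \emph{linked} if they occur together in a literal of $q_r$. A \emph{piece} is a non-empty set $Z$ of variables of one rule $r$ that is connected by links. Let $q_Z$ be the set of literals of $q_r$ that contain a variable from $Z$, and let $\partial Z$ be the set of variables of $q_Z$ outside $Z$. We introduce a predicate $R_Z$ whose arguments are indexed by $\partial Z$, and write $R_Z(\theta)$ for the atom given by the restriction of an assignment $\theta$ to $\partial Z$. The signature $L$ consists of $\tau$, all $R_Z$, and a new binary predicate $E$. Its arities are at most $w$.

A \emph{clique} is a set of pairwise $E$-adjacent elements; the empty set and singletons are cliques. A \emph{frame} is an $L$-structure $\fA$ in which $E$ is symmetric and irreflexive and the elements of each $\tau$-fact form a clique. We write $M(\fA)$ for the set of $\tau$-facts, and $Q_\fA$ for the grounding of $Q$ over the domain of $\fA$. A literal \emph{holds locally} under $\theta$ if it is true under $\theta$ and the values of its variables form a clique.

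\begin{definition}
A \emph{match} of a piece $Z$ in a frame $\fA$ is a pair $(Y,\theta)$, where $Y\subseteq Z$ and $\theta$ maps $Y\cup\partial Z$ into $\fA$, such that
\begin{enumerate}
\item[(M1)] every literal of $q_Z$ with all its variables in $Y\cup\partial Z$ holds locally under $\theta$, and
\item[(M2)] $R_W(\theta)$ holds for every connected component $W$ of $Z\setminus Y$.
\end{enumerate}
The \emph{closure} $\cl(\fA)$ is obtained by adding $R_Z(\theta)$ for all matches in $\fA$. The frame $\fA$ is \emph{closed} if $\cl(\fA)=\fA$.
\end{definition}

In (M2) we have $\partial W\subseteq Y\cup\partial Z$, so the condition makes sense. Substructures of closed frames are closed.

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item[(a)] The closure of a frame is closed.
\item[(b)] Let $\fA$ and $\fB$ be closed frames with the same facts on their common elements, including nullary facts. Then both are substructures of $\cl(\fA\cup\fB)$.
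\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(Y,\theta)$ be a match of $Z$ in $\cl(\fA)$. Every component $W$ of $Z\setminus Y$ has a match $(Y_W,\theta_W)$ in $\fA$ that agrees with $\theta$ on $\partial W$; if $R_W(\theta)$ already holds in $\fA$, take $Y_W=\emptyset$. Let $Y'$ be the union of $Y$ and all $Y_W$, and let $\theta'$ be the union of the assignments. A literal of $q_Z$ either has all its variables in $Y\cup\partial Z$ or belongs to some $q_W$. The components of $Z\setminus Y'$ are those of the sets $W\setminus Y_W$. Hence $(Y',\theta')$ is a match of $Z$ in $\fA$, and $R_Z(\theta)$ holds in $\cl(\fA)$.

(b) Both frames are substructures of $\fA\cup\fB$, and a clique or fact of the union that contains an element outside $\fA$ lies in $\fB$. By symmetry, it suffices to take a match $(Y,\theta)$ of $Z$ in the union, with $\theta(\partial Z)$ in $\fA$, and to show that $R_Z(\theta)$ holds in $\fA$. Let $Y_0$ be the set of variables of $Y$ that are mapped into $\fA$. We show that $Y_0$, with the restriction of $\theta$, is a match of $Z$ in the closed frame $\fA$. Condition (M1) is inherited.

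For (M2), let $W$ be a component of $Z\setminus Y_0$. Then $\theta(\partial W)$ lies in $\fA$. If $W\cap Y=\emptyset$, then $W$ is a component of $Z\setminus Y$, and $R_W(\theta)$ holds. Otherwise $W\cap Y$, with the restriction of $\theta$, is a match of $W$ in the union, and $\theta$ maps $W\cap Y$ outside $\fA$. Each literal tested in (M1) for this match contains a variable of $W\cap Y$. Since $W$ is connected, so does $\partial W'$ for each component $W'$ of $W\setminus Y$. Thus all cliques and facts used by the match lie in $\fB$. Every variable of $\partial W$ occurs in one of these literals or sets $\partial W'$, so the whole match lies in $\fB$. As $\fB$ is closed, it contains $R_W(\theta)$. The arguments of this fact are common elements, so it holds in $\fA$.
\end{proof}

The \emph{root} of a frame is its empty substructure, that is, its set of nullary facts. If $W$ is a component of the set of all variables of a rule $r$, then $R_W$ is nullary. A root is \emph{consistent} if there is no rule $r$ for which it makes all these $R_W$ and all variable-free literals of $q_r$ true.

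\begin{lemma}\label{lem:model}
A set $M$ of $\tau$-atoms over $V$ satisfies $Q_V$ iff $M=M(\fA)$ for some closed frame $\fA$ with domain $V$ and consistent root.
\end{lemma}

\begin{proof}
($\Leftarrow$) Suppose that $\theta$ makes $q_r$ true. The premises of $r$ are true, so they are mapped to cliques. As $Q$ is plain, so are the alternatives. Hence $\theta$ gives a match with $Y=W$ for every component $W$ of the variables of $r$, and the root is inconsistent.

($\Rightarrow$) Let $E$ join distinct elements that occur together in an atom of $M$, leave all $R_Z$ empty, and take the closure. In a frame without $R$-facts, every match of $Z$ has $Y=Z$. If the root of the closure were inconsistent, the matches of the components of some rule $r$ would combine to an assignment that makes $q_r$ true.
\end{proof}

A \emph{type} is a closed frame whose domain is a clique with at most $w$ elements. We consider types up to isomorphism. Every root is a type. For a root $t_0$ and a set $S$ of types with root $t_0$, let $\K_S$ be the class of finite closed frames with root $t_0$ in which every clique of at most $w$ elements induces a type from $S$. Let $\K_S^<$ be the class of their expansions by arbitrary linear orders.

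Both classes are closed under substructures. They have strong amalgamation by Lemma~\ref{lem:closure}, because each clique of $\cl(\fA\cup\fB)$ lies in $\fA$ or in $\fB$, and two linear orders that agree on their common elements have a common linear extension. When we apply Theorems~\ref{th:hn} and~\ref{th:hkn}, we omit the nullary predicates from the signature and understand all structures to have the root $t_0$. Both applications rest on the following lemma.

\begin{lemma}\label{lem:local}
Let $\fC$ be a finite structure with root $t_0$ over $L$ (respectively, over $L\cup\{<\}$). Suppose that each substructure with at most $w$ elements has a homomorphism-embedding into a member of $\K_S$ (respectively, of $\K_S^<$). Then the $L$-reduct of $\fC$ is a frame, its closure belongs to $\K_S$, and the closure adds no fact whose elements form an irreducible substructure of $\fC$.
\end{lemma}

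\begin{proof}
The elements of a fact form an irreducible substructure with at most $w$ elements, which therefore embeds into a frame. So the reduct is a frame.

Let $(Y,\theta)$ be a match of $Z$ in it. The image of $\theta$ has at most $w$ elements; let $f$ be a homomorphism-embedding of this image as in the hypothesis. Since $f$ preserves facts and is an embedding on cliques, $(Y,f\circ\theta)$ is a match in a closed frame, and $R_Z(f\circ\theta)$ holds there. If $\theta(\partial Z)$ is irreducible, $f$ is an embedding on it, so $R_Z(\theta)$ already holds in $\fC$.

In particular, the closure changes neither the root nor any clique. Each clique with at most $w$ elements embeds into a member of $\K_S$, so its type is in $S$. By Lemma~\ref{lem:closure}(a), the closure is in $\K_S$.
\end{proof}

\subsection{Founded Types}

A ground rule $\alpha\gets\beta$ of $Q_\fA$ is \emph{active} in a frame $\fA$ if its premises are true and the atoms of $\beta^-$ are false. Its \emph{clause} is
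\begin{equation}\label{eq:clause}
\bigwedge\{b\in\beta^+\mid b\text{ regular}\}\ \rightarrow\ \bigvee\bigl(\alpha^+\cap M(\fA)\bigr).
\end{equation}
A \emph{submodel} of $\fA$ is a subset of $M(\fA)$ that satisfies the clauses of all active rules. These are exactly the subsets of $M(\fA)$ that are models of the reduct of $Q_\fA$ with respect to $M(\fA)$. A $\tau$-fact is \emph{forced} in $\fA$ if it belongs to every submodel. Thus $M(\fA)$ is an answer set iff it satisfies $Q_\fA$ and all its facts are forced.

Whether a ground rule is active, and what its clause is, depend only on the $\tau$-facts over its elements. This has two consequences, the second by propositional compactness.
\begin{enumerate}
\item[(F1)] A fact forced in a substructure of $\fA$ is forced in $\fA$.
\item[(F2)] A fact forced in $\fA$ is forced in a finite substructure of $\fA$.
\end{enumerate}

\begin{definition}
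A type $t\in S$ is \emph{founded in $S$} if $t\in\K_S$ and every $\tau$-fact of $t$ is forced in some member of $\K_S$ that has $t$ as a substructure. The set $S$ is \emph{founded} if all its types are founded in it.
\end{definition}

\begin{theorem}\label{th:types}
The following are equivalent.
\begin{enumerate}
\item $Q_V$ has an answer set for some $V$.
\item Some consistent root $t_0$ belongs to a founded set $S$ of types with root $t_0$.
\item $Q_V$ has an answer set for some finite $V$.
\end{enumerate}
\end{theorem}

\begin{proof}
($1\Rightarrow2$) By Lemma~\ref{lem:model}, the answer set is $M(\fA)$ for a closed frame $\fA$ with a consistent root $t_0$. Let $S$ be the set of types of the cliques of $\fA$ with at most $w$ elements. It contains $t_0$, and all finite substructures of $\fA$ are in $\K_S$. By (F2) and (F1), each $\tau$-fact of such a clique is forced in a finite substructure that contains the clique. So $S$ is founded.

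($2\Rightarrow1$) We build a chain $t_0=\fA_0\subseteq\fA_1\subseteq\cdots$ of substructures in $\K_S$. The elements of a $\tau$-fact $a$ of $\fA_i$ form a clique whose type is in $S$. Choose a member of $\K_S$ that contains this clique, forces $a$, and otherwise has new elements. Amalgamating these frames one after another, for all $a$, gives $\fA_{i+1}$. The union of the chain has root $t_0$, and it is closed because matches are finite. By Lemma~\ref{lem:model} its $\tau$-facts satisfy the program, and by (F1) they are all forced.

($2\Rightarrow3$) By amalgamation, there is $\fB\in\K_S$ that contains, for every $t\in S$ and every $\tau$-fact $a$ of $t$, a copy of $t$ in which the copy of $a$ is forced in $\fB$. By Fra\"iss\'e's theorem, $\fB$ is a substructure of a structure $\fM$ whose finite substructures are in $\K_S$ and in which every isomorphism between finite substructures extends to an automorphism. Let $\mathcal F$ consist of the structures with at most $w$ elements, up to isomorphism, that have no homomorphism-embedding into a member of $\K_S$. None of them has one into $\fM$, so Theorem~\ref{th:hkn} provides a finite $\fC\supseteq\fB$.

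No substructure of $\fC$ is in $\mathcal F$. By Lemma~\ref{lem:local}, $\fC$ is a frame and $\cl(\fC)\in\K_S$, so $M(\fC)$ satisfies $Q_\fC$ by Lemma~\ref{lem:model}. Let $b\in M(\fC)$. An automorphism of $\fC$ moves the elements of $b$ to a clique of $\fB$, of some type $t\in S$. A second automorphism moves this clique to the copy of $t$ in which the corresponding fact is forced. By (F1), and since automorphisms preserve forced facts, $b$ is forced in $\fC$.

($3\Rightarrow1$) is trivial.
\end{proof}

\subsection{A Propositional Test for Foundedness}

The frames that witness foundedness can be very large. We decide whether one exists without constructing it, using the following consequence of Theorem~\ref{th:hn}.

\begin{lemma}\label{lem:ramsey}
For all $\fB\in\K_S^<$ and $c\ge1$ there is $\fC\in\K_S^<$ such that, for every $c$-coloring of the substructures of $\fC$, there is a copy of $\fB$ within which isomorphic substructures have the same color.
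\end{lemma}

\begin{proof}
We verify the remaining hypothesis of Theorem~\ref{th:hn} with $n=w$. Let $\fA$ be finite and satisfy (i) and (ii). By (i), the relation $<$ is acyclic on $\fA$, and it linearly orders every irreducible substructure. So substructures of irreducible substructures are irreducible. Take the closure of the $L$-reduct of $\fA$, and extend $<$ to a linear order. By Lemma~\ref{lem:local}, the result is in $\K_S^<$ and no irreducible substructure of $\fA$ has changed. The identity is thus a homomorphism-embedding.

Hence $\K_S^<$ is Ramsey. The lemma follows by applying the Ramsey property once for each isomorphism type of substructures of $\fB$, each time to the structure obtained in the previous step.
\end{proof}

Fix a type $t\in\K_S$, a linear order on it, and a $\tau$-fact $a$ of $t$. An \emph{extension} is a member of $\K_S^<$ that has the ordered type $t$ as a substructure. It is \emph{small} if it has at most $w$ elements outside $t$. For a $\tau$-fact $b$ of an extension, consider the ordered substructure on the elements of $t$ and of $b$, with $b$ marked. The \emph{profile} $[b]$ is the class of this marked structure under isomorphisms that fix $t$ pointwise.

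We use profiles as propositional variables. The clause set $\Gamma(S,t,a)$ contains $\neg[a]$ and, for each active rule of each small extension, its clause \eqref{eq:clause} with every fact replaced by its profile.

\begin{theorem}\label{th:test}
The fact $a$ is forced in some member of $\K_S$ that has $t$ as a substructure iff $\Gamma(S,t,a)$ is unsatisfiable.
\end{theorem}

\begin{proof}
($\Rightarrow$) Suppose that a valuation $\nu$ satisfies $\Gamma(S,t,a)$, and let $\fA\in\K_S$ contain $t$. Extend the order of $t$ to $\fA$, and let $M'$ be the set of $\tau$-facts whose profile is true under $\nu$. Every active rule of $\fA$ lies in the small extension induced by $t$ and the elements of the rule, where its facts have the same profiles as in $\fA$. So $M'$ is a submodel, and it omits $a$.

($\Leftarrow$) Suppose that $a$ is forced in no such member of $\K_S$. By amalgamation over $t$, there is an extension $\fB$ into which every small extension embeds by a map that fixes $t$. Take $\fC$ from Lemma~\ref{lem:ramsey}, for the number of colors used below, which does not depend on $\fC$. For each embedding $e$ of the ordered type $t$ into $\fC$, our supposition yields a submodel $M_e$ of $\fC$ with $e(a)\notin M_e$.

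Let $\fF$ be a substructure of $\fC$ with $k\le2w$ elements. Identify its elements with $1,\dots,k$ in increasing order, and give it the color
\[
\{(e,b)\mid e\text{ embeds }t\text{ into }\fF,\ \ b\in M(\fF)\cap M_e\}.
\]
Larger substructures all receive one further color. Choose a copy of $\fB$ as in the lemma and identify it with $\fB$. Let $e_0$ be the inclusion of $t$.

Suppose that two facts $b,b'$ of $\fB$ have the same profile, by an isomorphism $h:\fF\to\fF'$. Then $\fF$ and $\fF'$ have the same color. The map $h$ is increasing, $h\circ e_0=e_0$, and $h(b)=b'$. Hence $b\in M_{e_0}$ iff $b'\in M_{e_0}$. Since every profile occurs in $\fB$, we obtain a valuation by making $[b]$ true iff $b\in M_{e_0}$, for $b\in M(\fB)$. It makes $[a]$ false. Each other clause of $\Gamma(S,t,a)$ comes from an active rule in a small extension. That rule has a copy in $\fB$ with the same profiles, and $M_{e_0}$ satisfies the clause of the copy. So the valuation satisfies $\Gamma(S,t,a)$.
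\end{proof}

We now use this test in a type elimination procedure in the style of \citet{pratt}.

\begin{theorem}\label{th:plain}
For a plain program $Q$ of size $s$ and width $w$, the statement that no $Q_V$ has an answer set can be verified in nondeterministic time $2^{s\cdot w^{O(w)}}$. If $Q$ is non-disjunctive, it can be decided deterministically within this bound.
\end{theorem}

\begin{proof}
The signature $L$ has $O(s2^w)$ predicates of arity at most $w$. So there are at most $m=2^{s\cdot w^{O(w)}}$ ordered $L$-structures on subsets of $\{1,\dots,2w\}$. By exhaustive search, in time $m^{O(1)}$, we can list the consistent roots and the types, test whether $t\in\K_S$, and construct $\Gamma(S,t,a)$.

For a consistent root $t_0$, start with the set of all types with root $t_0$, and repeatedly remove a type that is not founded in the current set. A type founded in a set is founded in every larger set. So a member of a founded set is never removed. If we continue as long as possible, the remaining set is founded. By Theorem~\ref{th:types}, there is thus no answer set iff, for every consistent root $t_0$, some sequence of removals removes $t_0$.

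By Theorem~\ref{th:test}, $t$ may be removed from $S$ iff $t\notin\K_S$ or some $\Gamma(S,t,a)$ is satisfiable. For each of the at most $m$ roots, we guess a sequence of at most $m$ removals together with the satisfying valuations, and check it. This takes time $m^{O(1)}$. If $Q$ is non-disjunctive, all clauses are Horn, and the elimination can be carried out deterministically in time $m^{O(1)}$.
\end{proof}

\section{Complexity of Dg-hybrid Knowledge Bases}\label{sec:complexity}

The lower bounds use the saturation technique of \citet{eg}. Let $P_0$ be a program with a predicate $\p{node}$. A \emph{coloring extension} of $P_0$ adds new predicates $\p{col}_1,\dots,\p{col}_c$ and $\p{clash}$, the rules
\[
\p{col}_1(\vec X)\lor\dots\lor\p{col}_c(\vec X)\gets\p{node}(\vec X),\qquad
\p{col}_i(\vec X)\gets\p{node}(\vec X),\p{clash},\qquad
\gets\naf\p{clash},
\]
and some \emph{conflict rules}. These have the head $\p{clash}$ and a positive body made of color atoms and atoms over predicates of $P_0$. An answer set of $P_0$ is \emph{colorable} if each of its nodes can be given one color so that no conflict rule has a true body.

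\begin{lemma}\label{lem:sat}
Over any pre-interpretation, the answer sets of a coloring extension are exactly the sets $M_0\cup\{\p{clash}\}\cup\{\p{col}_i(\vec x)\mid\p{node}(\vec x)\in M_0,\ i\le c\}$, where $M_0$ is an answer set of $P_0$ that is not colorable.
\end{lemma}

\begin{proof}
In the added rules, predicates of $P_0$ occur only in positive bodies. So the restriction $M_0$ of an answer set to these predicates is an answer set of $P_0$. The added rules and minimality then give the displayed form. Now let $M$ have this form, for any answer set $M_0$ of $P_0$. A subset of $M$ that is a model of the reduct contains $M_0$. If it contains $\p{clash}$, it equals $M$. One without $\p{clash}$ exists iff $M_0$ is colorable.
\end{proof}

\begin{theorem}\label{th:hard}
Existence of an open answer set is co-2-\NEXP-hard for guarded disjunctive programs, and co-\NEXP-hard for those of width $2$.
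\end{theorem}

\begin{proof}
We are given a finite set $T$ of tiles, relations $H_1,H_2\subseteq T^2$, tiles $t_0,\dots,t_{k-1}$, and $n\ge k$ in unary. A \emph{tiling} is a map $\mathbb Z_m^2\to T$ that assigns $t_i$ to $(i,0)$ and respects $H_d$ along each unit step in direction $d$. The existence of a tiling is \NEXP-hard for $m=2^n$ and 2-\NEXP-hard for $m=2^{2^n}$, by the simulation of Turing machines in \citet[Section 6.1]{bgg}.

Let $m=2^{2^n}$. The program $P_0$ has constants $0,1$, the constraint $\gets0=1$, and free predicates $e_1,e_2,\p{bit}_1,\p{bit}_2,o_0$. Tuples in $\{0,1\}^n$, read as binary numbers, serve as addresses of bits. The $d$-th \emph{coordinate} of an element $x$ is the sum of $2^u$ over the addresses $u$ for which $\p{bit}_d(x,u)$ holds. Let $(\vec u,\vec v)$ range over the $n$ pairs of $n$-tuples
\[
\vec u=(U_1,\dots,U_j,0,1,\dots,1),\qquad\vec v=(U_1,\dots,U_j,1,0,\dots,0)\qquad(0\le j<n),
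\]
which describe an address and its successor. For $d\in\{1,2\}$ and $i<k-1$, the program contains
\[
\begin{array}{l@{\qquad}l}
\p{flip}_d(X,Y,\vec0)\gets e_d(X,Y) & \p{flip}_d(X,Y,\vec v)\gets\p{flip}_d(X,Y,\vec u),\p{bit}_d(X,\vec u)\\
\p{keep}_{3-d}(X,Y,\vec0)\gets e_d(X,Y) & \p{keep}_d(X,Y,\vec v)\gets\p{flip}_d(X,Y,\vec u),\naf\p{bit}_d(X,\vec u)\\
\p{zero}(X,\vec0)\gets o_0(X) & \p{keep}_d(X,Y,\vec v)\gets\p{keep}_d(X,Y,\vec u)\\
o_{i+1}(Y)\gets e_1(X,Y),o_i(X) & \p{zero}(X,\vec v)\gets\p{zero}(X,\vec u)\\
\p{node}(X)\gets X=X & \gets\p{zero}(X,\vec U),\p{bit}_d(X,\vec U).
\end{array}
\]
Two constraints with the guard $\p{flip}_d(X,Y,\vec U)$ forbid that $\p{bit}_d(X,\vec U)$ and $\p{bit}_d(Y,\vec U)$ have equal truth values. Two with the guard $\p{keep}_d(X,Y,\vec U)$ forbid that they have different ones. In every answer set, an $e_d$-edge therefore increments the $d$-th coordinate modulo $m$ and preserves the other one, and the elements of $o_i$ have coordinates $(i,0)$.

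Take the coloring extension with the tiles as colors and the conflict rules
\[
\begin{array}{ll}
\p{clash}\gets e_d(X,Y),\p{col}_t(X),\p{col}_{t'}(Y)&\text{for }(t,t')\notin H_d,\\
\p{clash}\gets o_i(X),\p{col}_t(X)&\text{for }i<k\text{ and }t\ne t_i.
\end{array}
\]
It is guarded and has polynomial size. If a tiling exists, every answer set of $P_0$ is colorable: give each element the tile at its coordinates. If no tiling exists, take the domain $\mathbb Z_m^2$, interpret the constants by two distinct elements, and give the free predicates their intended meaning. Only free predicates are negated in $P_0$, so closing under its rules yields an answer set, which is not colorable. By Lemma~\ref{lem:sat}, the extension has an open answer set iff there is no tiling.

For $m=2^n$ there are only $n$ addresses. We move them into the predicate names, and write the rules for each address or pair of successive addresses separately. The constants are no longer needed, and the width is $2$.
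\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
\begin{enumerate}
\item Satisfiability checking for dg-hybrid knowledge bases is co-2-\NEXP-complete. For non-disjunctive programs it is 2-\EXP-complete.
\item Fix $w\ge2$. For dg-hybrid knowledge bases of width at most $w$ whose ontology is in \dlrom{}, it is co-\NEXP-complete. For non-disjunctive programs it is \EXP-complete.
\end{enumerate}
All lower bounds hold for \dlrom{} ontologies and guarded programs.
\end{theorem}

\begin{proof}
Let the input have size $n$. By Theorems~\ref{th:onto} and~\ref{th:const}, it has no model iff none of the plain programs $Q^\sigma$ has an answer set over any $V$. There are $2^{O(n\log n)}$ choices of $\sigma$, and we apply Theorem~\ref{th:plain} to each in turn. In case 1, the programs have size $2^{n^{O(1)}}$ and width $O(n)$, so the total time is $2^{2^{n^{O(1)}}}$. In case 2, they have polynomial size and constant width, so it is $2^{n^{O(1)}}$. The procedure verifies unsatisfiability nondeterministically, and it is deterministic for non-disjunctive programs.

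Hardness in the disjunctive cases is Theorem~\ref{th:hard}. The 2-\EXP{} lower bound is that of \citet{ghybrid}. The \EXP{} lower bound holds with the empty program, since \dlrom{} with binary roles contains $\mathcal{ALC}$ with general inclusions \citep{schild}.
\end{proof}

\begin{corollary}\label{cor:main}
A predicate or concept that is satisfiable with respect to a dg-hybrid knowledge base is satisfiable in a finite model. Deciding whether a Boolean union of conjunctive queries, over DL and non-DL predicates, holds in all models of a dg-hybrid knowledge base is 2-\NEXP-complete.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{th:types}, since the translations preserve finiteness of the domain. For the second, add a constraint $\gets q$ for each conjunctive query $q$ of the union. These rules have no alternatives, so they are pairwise guarded. The result has no model iff the union is entailed. For hardness, note that a new nullary atom is entailed iff the knowledge base has no model.
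\end{proof}

Although the complexity is elementary, the size of the models is not. The \emph{graph} of an answer set joins distinct elements that occur together in an atom. Let $h(1)=8$ and $h(j+1)=2^{h(j)/2}$. Then $h(j+1)/4\ge2^{h(j)/4}$, so $h(k)$ exceeds a tower of $k$ twos.

\begin{theorem}\label{th:tower}
For each $k\ge1$ there is a guarded disjunctive program of size $O(k^2)$ that has an open answer set, and such that the graph of each of its open answer sets has chromatic number greater than $h(k)$, and hence treewidth at least $h(k)$.
\end{theorem}

\begin{proof}
Write $\vec X=(X_0,\dots,X_k)$, $\vec X'=(X_0,\dots,X_{k-1})$ and $\vec X''=(X_1,\dots,X_k)$. Let $P_0$ consist of a free rule for $p(\vec X)$, the constraints $\gets p(\vec X),X_j=X_{j+1}$ for $j<k$, and the rules $\p{node}(\vec X')\gets p(\vec X)$ and $\p{node}(\vec X'')\gets p(\vec X)$. Take the coloring extension with eight colors and the conflict rules $\p{clash}\gets p(\vec X),\p{col}_i(\vec X'),\p{col}_i(\vec X'')$.

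Let $p$ consist of the increasing tuples over a large finite linear order. By Ramsey's theorem, every 8-coloring of the $k$-element subsets is constant on those of some $(k+1)$-element set. By Lemma~\ref{lem:sat}, there is an open answer set.

Suppose that the graph of some open answer set can be colored with $h(k)$ colors. We apply the color reduction of \citet{cv}. A \emph{$j$-walk} is a sequence of $j$ vertices in which successive ones are adjacent. A coloring of the $j$-walks is \emph{good} if the first $j$ and the last $j$ entries of every $(j+1)$-walk get different colors. Given a good coloring by bit strings of length $\ell$, color a $(j+1)$-walk whose two parts have colors $u,u'$ by $(i,u_i)$, where $i$ is least with $u_i\ne u'_i$. This coloring uses $2\ell$ colors. It is good, because if two successive walks get the same index $i$, their bits are $u_i$ and $u'_i$.

Starting from the vertex coloring, $k-1$ such steps give a good coloring of the $k$-walks with $h(1)=8$ colors. All nodes are $k$-walks and all tuples in $p$ are $(k+1)$-walks. This contradicts Lemma~\ref{lem:sat}.
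\end{proof}

Finally, we consider the number restriction $\le k[\$i]\mathbf R$, which denotes the elements that are the $i$-th entry of at most $k$ tuples of $\mathbf R$. Functionality makes the guarded fragment with three variables undecidable \citep{graedel}. \citet{ghybrid} propose to accommodate number restrictions by passing to programs with tree-shaped rules over unary and binary predicates. With disjunction in the heads, even very simple rules of that shape are too expressive.

\begin{theorem}\label{th:number}
If number restrictions are added to \dlrom{}, satisfiability with guarded disjunctive programs is undecidable. This holds for width $2$, without constants, and with only unary non-DL predicates.
\end{theorem}

\begin{proof}
We reduce from the problem of tiling $\mathbb Z^2$ \citep{berger}. The axioms $\top_1\sqsubseteq\exists[\$i]\mathbf R\sqcap{\le1}[\$i]\mathbf R$, for $i\in\{1,2\}$ and binary $\mathbf R\in\{e_1,e_2\}$, make $e_1$ and $e_2$ permutations of the domain. Further axioms say that each element belongs to a concept $B_t$ for some tile $t$, and that $B_t\sqcap\exists[\$1](e_d\sqcap(\$2/2:B_{t'}))$ is empty whenever $t'$ may not follow $t$ in direction $d$. The tiles cover $\mathbb Z^2$ iff this ontology has a model in which $e_1$ and $e_2$ commute. The program contains, for $i\in\{1,2,3\}$,
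\[
\begin{array}{l@{\qquad}l}
c_1(X)\lor c_2(X)\lor c_3(X)\gets X=X & \gets\naf c_i(X)\\
a_i(X)\gets e_2(X,Y),c_i(Y) & a_i'(X)\gets e_1(X,Y),a_i(Y)\\
b_i(X)\gets e_1(X,Y),c_i(Y) & b_i'(X)\gets e_2(X,Y),b_i(Y)\\
s(Y)\gets e_1(X,Y),a_i'(X),b_i'(X) & c_i(Y)\gets e_2(X,Y),s(X).
\end{array}
\]
Fix a model of the ontology, and let $f$ be the permutation that sends $e_2(e_1(x))$ to $e_1(e_2(x))$. Regard the $c_i$ as colors. Together, the last three lines give $z$ all colors whenever $z$ and $f(z)$ share a color. By the constraints, the only candidate for an answer set is the set $M$ of all non-DL atoms.

If $f$ is the identity, every model of the reduct gives each element one color and hence all colors, so it equals $M$. Otherwise, give the fixed points of $f$ all colors, and give every other element one color so that $z$ and $f(z)$ differ. This is possible because the orbits of $f$ are cycles or two-way infinite paths. Closing under the last three lines adds no color, and yields a model of the reduct that is smaller than $M$. So $M$ is an answer set iff $e_1$ and $e_2$ commute.
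\end{proof}

\section{Relation with \dllog{} and other Related Work}\label{sec:related}

In the programs of \dllog{}, as defined by \citet{rosati}, heads are disjunctions of atoms, only non-DL atoms are negated, and every head variable occurs in a positive non-DL atom of the body. All positions of non-DL predicates are then safe, and the program is pairwise guarded. The relation between the formalisms is thus as follows.
\begin{itemize}
\item Dg-hybrid knowledge bases contain the g-hybrid knowledge bases over \dlrom{}, as well as the \dllog{} knowledge bases over GN theories. These two classes are syntactically incomparable. For this comparison, \dllog{} is read without the standard names assumption. Unique names can be imposed by constraints $\gets c=d$.
\item \dllog{} is decidable for some DLs with number restrictions. By Theorem~\ref{th:number}, this does not extend to guarded disjunctive rules over unnamed individuals.
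\end{itemize}

\citet{oasp} obtain 2-\EXP{} bounds for guarded and loosely guarded programs, and also allow universally quantified literals, which we do not treat. The f-hybrid knowledge bases of \citet{fh} combine $\mathcal{SHOQ}$ with tree-shaped rules. \citet{bco} study stratified Datalog with guarded negation. None of these formalisms minimizes disjunctions of positive atoms. The non-disjunctive part of Theorem~\ref{th:main} is close to these results and to the 2-\EXP{} bound for clique-guarded negation fixed point logic \citep{gn}. By Theorem~\ref{th:tower}, the tree-like models on which such bounds rest are not available in the disjunctive case.

Clopen knowledge bases \citep{clopen} combine disjunctive programs with guarded negation ontologies, under a safeness condition in the tradition of \dllog{}. \citet{ghkl} decide query answering for guarded existential rules with negation under a Skolemized stable model semantics, using a tree model property. When existential quantifiers in heads take part in the minimization without Skolemization, undecidability sets in for guarded rules \citep{amp}, and even for minimal models of $\mathcal{EL}$ \citep{dmos}. In a dg-hybrid knowledge base, the DL predicates are held fixed during minimization.

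The closest work in method concerns query containment. \citet{bl} show that containment is 2-\NEXP-complete for monadic disjunctive Datalog. \citet{bpr} prove the same for guarded monotone SNP, the logical counterpart of Boolean frontier-guarded disjunctive Datalog, using the Hubi\v cka--Ne\v set\v ril theorem and recolorings. Theorem~\ref{th:test} adapts their idea that Ramsey's property makes colorings depend only on ordered types. Doing so relative to a fixed tuple goes back to \citet{bpt}. In our terms, non-containment asks for a structure in which one nullary fact is forced. An answer set must force each of its facts, including those that were added in order to force others, and it must respect negated atoms and inequalities. Founded sets of types meet this recursive requirement, and their monotonicity keeps the complexity at the level of containment.

\section{Conclusions and Directions for Further Research}\label{sec:concl}

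Satisfiability of g-hybrid knowledge bases over \dlrom{} remains decidable when arbitrary disjunction is allowed in rule heads, and it is then co-2-\NEXP-complete. The same bound covers GN theories and pairwise guarded programs, so that guarded and weakly safe rules can be used within one formalism. The problem is the same over finite and arbitrary domains.

We have not treated transitive roles that occur in rules. The proof of Lemma~\ref{lem:local} uses that each match involves at most $w$ elements, and this fails for transitivity. It would also be useful to find restrictions on the use of counted roles in rules that avoid Theorem~\ref{th:number}. Finally, the procedure of Section~\ref{sec:plain} enumerates all types. An implementation would have to generate types and clauses on demand and pass them to a propositional solver.

\end{document}
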